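# Online-DPM: the Optimal State-Dependent Reverse Variance without Training, Data or Extra Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse variance governs the likelihood bound of a diffusion probabilistic model (DPM) that runs for a limited number $K$ of timesteps. Analytic-DPM estimates the best constant variance from data. The best state-dependent variance is usually obtained from additional training or from derivatives of the score network. We prove that it can be recovered from the score evaluations that the sampler makes anyway. Our reverse process, *Online-DPM*, keeps one moving average per coordinate. For every data distribution with a finite second moment, its KL divergence is within $O(K^{-3/2})$ per dimension of the best process with diagonal covariances, up to the mean squared error of the score. The constant depends only on the range of noise levels. In comparison, the best constant variance generally loses order $K^{-1}$. We prove that the exponent $3/2$ is optimal, even when Monte Carlo calibration on data is allowed. Finally, a full-covariance version has total KL divergence $O(K^{-2})$ in fixed dimension, again with one score evaluation per step.

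## 1 Introduction

A DPM generates data through a chain of Gaussian transitions (Ho et al., 2020). A pretrained score network supplies their means, and the variances must come from elsewhere. Bao et al. (2022a) found that the best state-independent scalar variance is a function of the mean squared norm of the score. Their method, Analytic-DPM, estimates this norm on training data and needs no further learning.

A constant cannot express that some coordinates of the current sample are more uncertain than others. Stronger methods therefore learn a state-dependent diagonal covariance (Nichol & Dhariwal, 2021; Bao et al., 2022b; Ou et al., 2025), or differentiate the network several times per step (Akhtar et al., 2026). This leaves open whether the training-free goal of Analytic-DPM can be reached for state-dependent variances at no additional network cost.

We show that it can, and determine how accurately. Each reverse step injects noise, and the next score evaluation shows how the denoiser responded. The product of the noise and the response is an unbiased observation of the posterior covariance. It is a noisy observation of a moving target, but we prove that the total movement is bounded independently of the data distribution and the dimension.

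For a fixed range of noise levels, and up to score errors, the results in dimension $d$ are as follows.

- Online-DPM is within $O(dK^{-3/2})$ of the best diagonal reverse process (Theorem 1). The comparison extends to coordinatewise independent transitions of any shape (Corollary 1).
- No rule with the same information can improve the order $dK^{-3/2}$, even with any fixed number of calibration samples (Theorem 2).
- A secant update of the full covariance gives a KL divergence of order $K^{-2}$ for fixed $d$ (Theorem 3). Akhtar et al. (2026) obtained this order for bounded data from the exact Jacobian of the score. We need neither assumption.

All transitions have explicit densities, so the variational bound can be evaluated with $K$ network calls. The paper is theoretical and reports no experiments.

## 2 Background

Let $X\sim q$ be a data point in $\mathbb R^d$ with a finite second moment. The DDPM forward process has marginals $x_n=\sqrt{\bar\alpha_n}X+\sqrt{\bar\beta_n}\,\epsilon$. Index it by the signal-to-noise ratio $t=\bar\alpha_n/\bar\beta_n$ and multiply $x_n$ by $\sqrt{\bar\alpha_n}/\bar\beta_n$. It then has the joint law of
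$$Y_t=tX+W_t,$$
where $W$ is a Brownian motion independent of $X$. The law of $X$ given the path up to time $t$ depends only on $Y_t$.

A *trajectory* is a sequence $0<t_0<\dots<t_K$, listed in the order of generation. Put
$$\delta_k=t_{k+1}-t_k,\qquad h_k=\delta_k/t_k,\qquad h=\max_k h_k,\qquad L=1+\log(t_K/t_0).$$
We assume $h\le1$, so that $\sum_k h_k\le 2L$. The trajectory is *geometric* if $h_k=h$ for all $k$, in which case $h\le 2L/K$. A subscript $k$ refers to time $t_k$, and $\mathcal F_k=\sigma(Y_0,\dots,Y_k)$. Define
$$m_k=\mathbb E[X\mid\mathcal F_k],\qquad U_k=\sqrt{t_k}\,(X-m_k),\qquad A_k=\mathbb E[U_kU_k^\top\mid\mathcal F_k].$$
The normalized innovation is
$$\xi_k:=\frac{Y_{k+1}-Y_k-\delta_km_k}{\sqrt{\delta_k}}=\sqrt{h_k}\,U_k+Z_k, \tag{1}$$
where $Z_k\sim\mathcal N(0,I)$ is independent of $(X,\mathcal F_k)$. Its conditional covariance is $I+h_kA_k$.

A pretrained model provides an estimate $\hat m_k$ of $m_k$, as a function of $Y_k$. We use the transitions
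$$p(Y_{k+1}\mid Y_{0:k})=\mathcal N\big(Y_k+\delta_k\hat m_k,\ \delta_kS_k\big), \tag{2}$$
where $S_k$ may depend on $Y_0,\dots,Y_k$. The objective is
$$\mathcal D(p)=\sum_{k=0}^{K-1}\mathbb E\,D_{\rm KL}\big(q(Y_{k+1}\mid Y_k)\,\|\,p(Y_{k+1}\mid Y_{0:k})\big).$$
The variational bound equals $\mathcal D(p)$ plus terms that do not involve these transitions. Adding the prior term to $\mathcal D(p)$ also bounds the KL divergence of the output $Y_K$.

Let $P$ be the orthogonal projection onto either the scalar matrices or the block-diagonal matrices of a fixed partition. By moment matching, the best Gaussian transition with covariance in this class uses $m_k$ and
$$S_k^*=I+h_kPA_k$$
(Bao et al., 2022a;b). We denote the optimal value by $\mathcal D_P^*$. Analytic-DPM targets $S_k=(1+h_k\mathbb E\operatorname{tr}A_k/d)I$, with value $\mathcal D^*_{\rm const}$. Thus
$$\mathcal D^*_{\rm const}\ge\mathcal D^*_{\rm scalar}\ge\mathcal D^*_{\rm diag}\ge\mathcal D^*_{\rm full}.$$

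Up to sign, the noise-prediction error of the model is $e_k=\sqrt{t_k}(\hat m_k-m_k)$. Set
$$\Delta e_k=\frac{e_{k+1}}{\sqrt{1+h_k}}-e_k,\qquad \mathcal E=\sum_{k=0}^{K-1}h_k\mathbb E|e_k|^2,\qquad \mathcal E_\Delta=h\sum_{k=0}^{K-2}\mathbb E|\Delta e_k|^2 .$$
Here $\mathcal E$ is the usual weighted score error. On a geometric trajectory, $\mathcal E_\Delta\le4\mathcal E$.

Expectations are under the forward process, $|\cdot|$ is the Euclidean or Frobenius norm, and $c,C$ are positive universal constants.

## 3 Online Estimate of the Optimal Reverse Variance

Consider the normalized response of the denoiser,
$$u_k=\sqrt{t_k/h_k}\,(m_{k+1}-m_k)=h_k^{-1/2}\,\mathbb E[U_k\mid\mathcal F_{k+1}].$$
The tower property and Eq. (1) give the exact identity
$$\mathbb E[u_k\xi_k^\top\mid\mathcal F_k]=A_k .$$
Let $\hat u_k$ and $\hat\xi_k$ be the observable versions of $u_k$ and $\xi_k$, with $\hat m$ in place of $m$. We keep only the signs of $\hat\xi_k$, so that second moments of the score error suffice for the analysis.

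**Online-DPM.** Fix a partition of the coordinates, with projection $P$. Set $\eta_k=h_k/\sqrt h$ and $\hat A_0=0$. Use the transition (2) with
$$S_k=I+h_k[\hat A_k]_+,\qquad \hat A_{k+1}=(1-\eta_k)\hat A_k+\eta_k\sqrt{\pi/2}\;P\big(\hat u_k\operatorname{sign}(\hat\xi_k)^\top\big), \tag{3}$$
where $[\cdot]_+$ is the nearest symmetric positive semidefinite matrix.

The update uses $\hat m_{k+1}$, which the next step needs in any case. For diagonal $P$, it takes $O(d)$ time and memory.

**Theorem 1.** *(Online-DPM attains the optimal KL, proof in Appendix A.2) Suppose that the blocks have size at most $b$. For every data distribution, model and trajectory as above, Online-DPM satisfies*
$$\mathcal D(p)\le \mathcal D_P^*+\tfrac12\mathcal E+Cb\Big(h^{3/2}(dL+\mathcal E)+\mathcal E_\Delta\Big).$$
*In particular, for diagonal covariances and a geometric trajectory,*
$$\mathcal D(p)\le\mathcal D^*_{\rm diag}+C\,\frac{d\,L^{5/2}}{K^{3/2}}+C\mathcal E .$$

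The argument has three parts.

- The excess KL is at most a weighted squared error of the covariance estimate (Lemma 2).
- The total observation noise is controlled by the quadratic variation of the martingale $m_k$ (Lemmas 3 and 4).
- A moving average tracks each entry of $A_k$ at total cost $O(L)$ (Lemma 4). An entry may jump at unpredictable times. However, posterior variances are supermartingales whose moments are controlled by the Gaussian noise alone, and this limits their total movement.

The theorem assumes no smoothness of the data and no accuracy of the network's Jacobian. The next result widens the comparison class and shows that the remainder is of lower order.

**Corollary 1.** *(Comparison with other reverse processes, proof in Appendix A.3)*

*(a) Let $\mathcal D^*_{\rm prod}$ be the infimum of $\mathcal D$ over transitions with independent coordinates, Gaussian or not. Then $\mathcal D^*_{\rm diag}\le\mathcal D^*_{\rm prod}+CdLh^2$.*

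*(b) Fix $q$ and the two endpoints, take geometric trajectories and exact scores, and let $K\to\infty$. Unless $q$ is a product measure, diagonal Online-DPM satisfies*
$$\mathcal D(p)/\mathcal D^*_{\rm prod}=1+O(K^{-1/2}).$$
*Moreover, $\liminf K(\mathcal D^*_{\rm const}-\mathcal D^*_{\rm diag})>0$, unless the diagonal of $A_t$ is a nonrandom multiple of $I$ at every $t$ in the range.*

### 3.1 Removing the Monte Carlo Estimate from Analytic-DPM

A scalar variance needs no memory. It suffices to evaluate the formula of Bao et al. (2022a) at the current point. Let $\hat\epsilon_k=Y_k/\sqrt{t_k}-\sqrt{t_k}\,\hat m_k$ be the predicted noise.

**Proposition 1.** *(Scalar variance without data, proof in Appendix A.3) With $S_k=\big(1+h_k(1-|\hat\epsilon_k|^2/d)_+\big)I$,*
$$\mathcal D(p)\le\mathcal D^*_{\rm scalar}+\sum_kh_k^2+(\tfrac12+2h)\mathcal E .$$

The term $\sum_kh_k^2\le 2Lh$ is the cost for the whole vector, whatever its dimension.

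## 4 Optimality of the Online Estimate

An *$M$-calibrated rule* first receives $M$ independent data points. Each comes with a forward path and the outputs of the model along that path. At step $k$, the rule also sees $(Y_j,\hat m_j)_{j\le k}$. It then chooses the mean and covariance of a Gaussian transition, with unlimited computation and possibly at random. Online-DPM is such a rule with $M=0$, and the variance estimate of Analytic-DPM is one with finite $M$.

**Theorem 2.** *(The exponent $3/2$ is optimal, proof in Appendix A.4) Let $K\ge4$, $t_k=1+k/K$, $M\ge0$ and $\gamma>0$. Let $d$ be a multiple of $3$ that is sufficiently large in terms of $K,M,\gamma$. For every $M$-calibrated rule with diagonal covariances, there are a distribution $q$ on $\{-1,0,1\}^d$ and a model with $\|\hat m_k-m_k\|_\infty\le\gamma$ everywhere such that*
$$\mathbb E\,\mathcal D(p)\ge\mathcal D^*_{\rm diag}+c\,dK^{-3/2}.$$
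*The expectation is over the calibration data and the randomness of the rule.*

For $\gamma\le1/K$, Theorem 1 gives the upper bound $\mathcal D^*_{\rm diag}+CdK^{-3/2}$ in the same setting. Hence the minimax excess KL has order $dK^{-3/2}$, and a calibration set whose size does not grow with $d$ cannot improve it.

The proof starts with a distribution on three points of $\mathbb R^3$. The posterior variance of its first coordinate cannot be tracked with mean squared error below order $K^{-1/2}$ from that coordinate's own history (Lemma 6). We then take many copies and shuffle them, so that the other coordinates are of no help (Lemma 7).

## 5 Online Estimate of the Full Covariance

Taking $b=d$ in Theorem 1 already approaches the full-covariance optimum. A secant update does better, because it cancels most of the observation noise.

Take a geometric trajectory. Let $\mathcal C$ be the set of symmetric positive semidefinite matrices of norm at most $d/\sqrt h$. Starting from $\hat A_0=0$, use
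$$S_k=I+h\hat A_k,\qquad \hat A_{k+1}=\operatorname{Proj}_{\mathcal C}\Big(\hat A_k+\frac{(\hat u_k-\hat A_k\hat\xi_k)\hat\xi_k^\top}{d+|\hat\xi_k|^2}\Big). \tag{4}$$

**Theorem 3.** *(Second order with one evaluation per step, proof in Appendix A.5) For every data distribution and model, Eq. (4) gives*
$$\mathcal D(p)\le\tfrac12\mathcal E+C\big(d^4Lh^2+d^3h\,\mathcal E+d\,\mathcal E_\Delta\big).$$

With exact scores this is $O(d^4L^3/K^2)$. The method uses dense matrices, and we do not claim that the powers of $d$ here, or of $b$ in Theorem 1, are sharp. Some dependence on the block size is unavoidable.

**Proposition 2.** *(Large dense covariances cannot be recovered, proof in Appendix A.6) Let $t_k=1+k/K$, and let $d\ge8(M+1)(K+2)$ be even. For every $M$-calibrated rule with exact scores, there is a Gaussian $q$ with $\mathcal D^*_{\rm full}=0$ and $\mathbb E\,\mathcal D(p)\ge cd/K$.*

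## 6 Related Work

**Reverse variances.** The optimal scalar, diagonal and full covariances are due to Bao et al. (2022a;b). Learned diagonal models were cited in Section 1, and Xia et al. (2026) learn a structured non-diagonal one. Akhtar et al. (2026) prove a path KL of order $K^{-2}$ for bounded data with exact posterior moments. They sample the transitions using Jacobian–vector products, without evaluating densities. Cai et al. (2026) prove convergence for a class of coefficients that includes Analytic-DPM. To our knowledge, no earlier result shows that the state-dependent optimum is attainable without data or additional network calls.

**Covariances from a single path.** The closest algorithmic idea is Free Hunch (Rissanen et al., 2025). It applies quasi-Newton updates to successive denoiser outputs, starting from the data covariance, and evaluates the result empirically for guidance. Our contributions are the estimator (3), the distribution-free KL guarantees and the lower bound. Eq. (4) is a damped form of the update of Broyden (1965). Averaging windows of length $\sqrt K$ are classical in volatility estimation (Foster & Nelson, 1996), under regularity assumptions that Lemma 4 replaces. Lemma 6 adapts the van Trees argument (Gill & Levit, 1995). Proposition 2 uses the rotation argument familiar from matrix–vector lower bounds (Braverman et al., 2020).

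**Convergence of DPMs.** Path KL bounds of order $1/K$ appear in Chen et al. (2023) and Benton et al. (2024). Faster rates are known for the output marginal (Jiao et al., 2025) and for rejection samplers (Chen et al., 2026). Those results do not improve the variational bound of an explicit Gaussian chain, which is our objective. Conversely, we do not improve their sampling complexity.

## 7 Conclusion

The score evaluations along one reverse path determine the optimal diagonal variance well enough to attain its KL divergence up to order $K^{-3/2}$ per dimension, and this order is optimal. In fixed dimension they also yield a second-order reverse process. The sharp dependence on the block size, and the performance at small $K$ with trained networks, remain open.

## References

- Akhtar, El Gadarri, Farias, Jozefiak (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
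- Bao, Li, Zhu, Zhang (2022a). Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. ICLR.
- Bao, Li, Sun, Zhu, Zhang (2022b). Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. ICML.
- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Braverman, Hazan, Simchowitz, Woodworth (2020). The gradient complexity of linear regression. COLT.
- Broyden (1965). A class of methods for solving nonlinear simultaneous equations. Math. Comp.
- Cai, Jiao, Li (2026). Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627.
- S. Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- F. Chen, Chewi, Daskalakis, Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
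- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields.
- Foster, Nelson (1996). Continuous record asymptotics for rolling sample variance estimators. Econometrica.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Guo, Wu, Shamai, Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- Jiao, Zhou, Li (2025). Optimal convergence analysis of DDPM for general distributions. Preprint.
- Nichol, Dhariwal (2021). Improved denoising diffusion probabilistic models. ICML.
- Ou et al. (2025). Improving probabilistic diffusion models with optimal diagonal covariance matching. ICLR.
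- Rissanen, Heinonen, Solin (2025). Free Hunch: denoiser covariance estimation for diffusion models without extra costs. ICLR.
- Xia, Das, Artemev, Zhang, Hennequin, Bernacchia (2026). Improved denoising diffusion probabilistic models with efficient non-diagonal covariance modeling. arXiv:2608.21972.

## A Proofs and Derivations

Superscripts denote coordinates, and $\|\cdot\|_r$ is the $L^r$ norm. From the definitions,
$$\hat\xi_k=\sqrt{h_k}\,(U_k-e_k)+Z_k,\qquad \hat u_k=u_k+\Delta e_k/\sqrt{h_k}. \tag{5}$$
We use three published facts.

**(F1)** If $U$ is square integrable and $Z$ is an independent standard Gaussian vector, then $I(U;\sqrt hU+Z)=\frac12\int_0^h\operatorname{mmse}(s)\,ds$. Here $\operatorname{mmse}(s)=\mathbb E|U-\mathbb E[U\mid\sqrt sU+Z]|^2$ (Guo et al., 2005).

**(F2)** If $U$ is scalar with all moments finite, then $\operatorname{mmse}'=-\mathbb EM_2^2$ and $\operatorname{mmse}''=\mathbb E[2M_2^3-M_3^2]$ on $[0,\infty)$. Here $M_r$ is the $r$-th central posterior moment (Guo et al., 2011, Proposition 9).

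**(F3)** The process $B_t=Y_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$, and $dm_t=t^{-1}A_t\,dB_t$ for $t>0$ (Eldan, 2020; Benton et al., 2024).

### A.1 Lemmas

**Lemma 1.** *(Moments) For a unit vector $v$ and $r\ge1$, we have $\mathbb E\,v^\top A_kv\le1$ and $\|v^\top U_k\|_r\le C_r$, where $C_r$ depends only on $r$. Also $|A_k|\le\operatorname{tr}A_k$ and $\|\operatorname{tr}A_k\|_r\le C_rd$.*

*Proof.* The vector $N_k=W_{t_k}/\sqrt{t_k}$ is standard Gaussian, and $U_k=\mathbb E[N_k\mid\mathcal F_k]-N_k$. The claims follow from the law of total variance, Jensen's inequality and $A_k\succeq0$. ∎

For positive definite matrices, define
$$\Phi(S^*,S)=\tfrac12\big[\operatorname{tr}(S^{-1}S^*)-d-\log\det(S^{-1}S^*)\big].$$

**Lemma 2.** *(Excess KL)*

*(a) If every $S_k$ lies in the range of $P$, then*
$$\mathcal D(p)-\mathcal D_P^*=\sum_k\mathbb E\Big[\tfrac{h_k}2e_k^\top S_k^{-1}e_k+\Phi(S_k^*,S_k)\Big].$$
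*The same holds for any other choice of mean, with $e_k$ its normalized error.*

*(b) If $S,S^*\succeq I$, then $\Phi(S^*,S)\le\frac14|S-S^*|^2$.*

*(c) If $I\preceq S^*\preceq2I$ and $S$ is measurable with respect to a $\sigma$-field $\mathcal G$, then*
$$\mathbb E\,\Phi(S^*,S)\ge\tfrac1{16}\mathbb E\big|S^*-\mathbb E[S^*\mid\mathcal G]\big|^2 .$$

*Proof.* Up to a constant, the conditional cross-entropy of step $k$ is
$$\tfrac12\big[\log\det S_k+\operatorname{tr}(S_k^{-1}(I+h_kA_k))+h_ke_k^\top S_k^{-1}e_k\big].$$
The range of $P$ is closed under inversion, so $A_k$ may be replaced by $PA_k$. Subtracting the value at $e_k=0$, $S_k=S_k^*$ gives (a).

The function $2\Phi$ is the Bregman divergence of $-\log\det$. Its Hessian in direction $H$ is $\operatorname{tr}(S^{-1}HS^{-1}H)$. This is at most $|H|^2$ when $S\succeq I$, which gives (b), and at least $|H|^2/4$ when $S\preceq2I$. For (c), combine the latter bound with the identity
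$$\mathbb E\Phi(S^*,S)=\mathbb E\Phi(S^*,\bar S)+\mathbb E\Phi(\bar S,S),\qquad \bar S=\mathbb E[S^*\mid\mathcal G].\qquad∎$$

Given deterministic weights $\eta_k\in[0,1]$, define the moving average of a sequence $z$ by
$$\bar z_0=0,\qquad \bar z_{k+1}=(1-\eta_k)\bar z_k+\eta_kz_k .$$

**Lemma 3.** *(Moving averages) We have $\sum_{k\le n}\eta_k\mathbb E\bar z_k^2\le\sum_{k<n}\eta_k\mathbb Ez_k^2$. If the $z_k$ are martingale differences, the right side can be replaced by $\sum_{k<n}\eta_k^2\mathbb Ez_k^2$.*

*Proof.* Convexity gives $\bar z_{k+1}^2\le(1-\eta_k)\bar z_k^2+\eta_kz_k^2$. For martingale differences, orthogonality gives $\mathbb E\bar z_{k+1}^2\le(1-\eta_k)\mathbb E\bar z_k^2+\eta_k^2\mathbb Ez_k^2$. Sum over $k<n$ and use $\eta_n\le1$. ∎

**Lemma 4.** *(Tracking the posterior covariance) Fix $i,j$ and let $a_k=A_k^{ij}$. For every trajectory and all weights,*
$$\sum_{k<K}h_k\mathbb E(u_k^i)^2\le3L,\qquad \mathbb E(\bar a_K-a_K)^2+\sum_{k<K}\eta_k\mathbb E(\bar a_k-a_k)^2\le CL .$$
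*In particular, taking $\eta_k=1$ gives $\sum_{k<K}\mathbb E|A_{k+1}-A_k|^2\le Cd^2L$.*

*Proof.* By polarization and linearity of the moving average, we may instead take $a_k=v^\top A_kv\ge0$ for a unit vector $v$. Put
$$Q_k=t_{k+1}\,\mathbb E\big[(v^\top(m_{k+1}-m_k))^2\mid\mathcal F_k\big].$$
The law of total variance gives
$$\mathbb E[a_{k+1}\mid\mathcal F_k]=(1+h_k)a_k-Q_k. \tag{6}$$
Hence $0\le Q_k\le2a_k$ and $\sum_k\mathbb EQ_k\le1+\sum_kh_k\le3L$. Taking $v$ to be the $i$-th basis vector proves the first claim.

Let $r_k=\bar a_k-a_k$. Since $\bar a_{k+1}-a_k=(1-\eta_k)r_k$,
$$r_{k+1}^2=(1-\eta_k)^2r_k^2+a_{k+1}^2-a_k^2-2\bar a_{k+1}(a_{k+1}-a_k).$$
The variable $\bar a_{k+1}$ is nonnegative and $\mathcal F_k$-measurable. Take expectations, apply Eq. (6), and sum. As $r_0^2=a_0^2$, we obtain
$$\mathbb Er_K^2+\sum_{k<K}\eta_k\mathbb Er_k^2\le\mathbb Ea_K^2+2\sum_{k<K}\mathbb E[\bar a_{k+1}Q_k]. \tag{7}$$

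Split the indices into at most $2L$ groups of the form $J=\{k<K:T\le t_k<2T\}$. Fix a nonempty group, with first index $k_0$, and put $a^*=\max_{k\in J}a_k$. For $k\in J$,
$$a_k\le2\,\mathbb E[(v^\top U_{k_0})^2\mid\mathcal F_k].$$
Doob's inequality and Lemma 1 give $\|a^*\|_2\le C$. We also have $\bar a_{k+1}\le\bar a_{k_0}+a^*$ on $J$, and $\|\bar a_{k_0}\|_2\le\max_k\|a_k\|_2\le C$.

For $l\in J$ we have $t_{l+1}\le4T$. By orthogonality of martingale increments, for $k\in J$,
$$\mathbb E\Big[\sum_{l\in J,\,l\ge k}Q_l\ \Big|\ \mathcal F_k\Big]\le4T\operatorname{Var}(v^\top X\mid\mathcal F_k)\le4a_k .$$
Therefore $Q_J=\sum_{k\in J}Q_k$ satisfies
$$\mathbb EQ_J^2\le8\sum_{k\in J}\mathbb E[Q_ka_k]\le8\|a^*\|_2\|Q_J\|_2,$$
so $\|Q_J\|_2\le C$. By Cauchy–Schwarz, each group contributes at most $C$ to the last sum in Eq. (7). ∎

**Lemma 5.** *(Linearization of the denoiser) For every trajectory, $\sum_k\mathbb E|u_k-A_k\xi_k|^2\le Cd^3L$.*

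*Proof.* By (F3), with integrals over $[t_k,t_{k+1}]$,
$$\sqrt{\delta_k}\,(u_k-A_k\xi_k)=\int\Big(\frac{t_k}sA_s-A_k\Big)dB_s-A_k\int(m_s-m_k)\,ds .$$
Apply Itô's isometry to the first term. For the second, use $\mathbb E[|m_s-m_k|^2\mid\mathcal F_k]\le\operatorname{tr}A_k/t_k$. With Lemma 1, this gives
$$\mathbb E|u_k-A_k\xi_k|^2\le4\int_0^1\mathbb E|A_{t_k+\theta\delta_k}-A_{t_k}|^2\,d\theta+Ch_k^2d^2+Ch_kd^3 .$$
For each $\theta$, insert the points $t_k+\theta\delta_k$ into the trajectory. Lemma 4, applied to this refinement, bounds the sum of the integrands by $Cd^2L$. ∎

**Lemma 6.** *(A variance that is hard to track) Let $\zeta$ be uniform on $\{-1,0,1\}$ and $X=(\zeta,\zeta^2,\zeta)$. Let $K\ge4$ and $t_k=1+k/K$. Put*
$$f(t,y)=\mathbb E[\zeta\mid Y_t=y],\qquad v(t,y)=\operatorname{Var}(\zeta\mid Y_t=y).$$
*For $K/2\le k\le K$, every function $g$ of $\big(Y_j^1,f(t_j,Y_j)\big)_{j\le k}$ satisfies*
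$$\mathbb E\big(v(t_k,Y_k)-g\big)^2\ge cK^{-1/2}.$$

*Proof.* We may assume $0\le g\le1$. The posterior is an exponential tilt of a bounded variable, so each derivative of $f$ and $v$ is bounded. Consider the vector field
$$V(t,y)=(0,\ \partial_3f,\ -\partial_2f).$$
It has divergence zero, and its flow preserves $y^1$ and $f$. Differentiation in $y^i$ takes the posterior covariance with $X^i$. In terms of posterior moments, this gives
$$V\cdot\nabla v=\operatorname{Var}(\zeta)\operatorname{Var}(\zeta^2)-\operatorname{Cov}(\zeta,\zeta^2)^2 .$$
This is positive, because the posterior charges all three points. By continuity, $\mathbb E[(V\cdot\nabla v)(t,Y_t)]\ge c$ for $t\in[1,2]$.

The density $\varrho$ of $(Y_0,\dots,Y_k)$ satisfies
$$\log\varrho=\log\mathbb E_Xe^{y_k\cdot X-t_k|X|^2/2}-\tfrac12|y_0|^2-\tfrac K2\sum_{j<k}|y_{j+1}-y_j|^2+\text{const}.$$
Let $w=\lfloor\sqrt K\rfloor\le k$ and $\varphi_j=(j-k+w)_+/w$. Write $V_j=V(t_j,y_j)$. On path space, the field $\mathcal V=(\varphi_jV_j)_{j\le k}$ generates a flow that preserves both Lebesgue measure and $g$. Set $\Delta_j=y_{j+1}-y_j$ and $\Lambda=-\mathcal V\cdot\nabla\log\varrho$. Then
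$$\Lambda=\frac Kw\sum_{j=k-w}^{k-1}V_j\cdot\Delta_j+K\sum_{j=k-w}^{k-1}\varphi_{j+1}(V_{j+1}-V_j)\cdot\Delta_j-V_k\cdot m_k .$$
Differentiating along the flow gives $\mathbb E[g\Lambda]=0$, and integration by parts gives
$$\mathbb E[v(t_k,Y_k)\Lambda]=\mathbb E[(V\cdot\nabla v)(t_k,Y_k)]\ge c .$$
Both operations are valid because $\mathcal V$ is bounded and $\varrho,\nabla\varrho$ have Gaussian tails. Thus $c\le\|v-g\|_2\|\Lambda\|_2$.

It remains to bound $\Lambda$. Write $\Delta_j=X/K+\Delta W_j$, and use the filtration generated by $X$ and the past of $W$. The first term of $\Lambda$ is a martingale of norm at most $C\sqrt{K/w}$, plus a bounded term. The last term is bounded. For the middle term, Taylor expansion gives
$$K(V_{j+1}-V_j)\cdot\Delta_j=K\,\Delta W_j^\top(\nabla_yV)_j\,\Delta W_j+\text{a term of }L^2\text{ norm at most }CK^{-1/2}.$$
The quadratic forms have bounded second moments. They are martingale differences, since $\operatorname{tr}\nabla_yV=0$. Altogether,
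$$\|\Lambda\|_2\le C\big(\sqrt{K/w}+\sqrt w+wK^{-1/2}+1\big)\le CK^{1/4}.\qquad∎$$

**Lemma 7.** *(Shuffling hides side information) Let $(R_i,H_i)_{i\le n}$ be i.i.d. pairs of random vectors with $I(R_1;H_1)<\infty$. Let $\pi$ be an independent uniform permutation, and $H_\pi=(H_{\pi(1)},\dots,H_{\pi(n)})$. Then $I(R_{1:n};H_\pi)=o(n)$.*

*Proof.* Fix $\theta>0$. Mutual information is a supremum over finite quantizations, so some finite-valued map $\kappa$ satisfies $I(R_1;H_1\mid\kappa(H_1))\le\theta$. Apply $\kappa$ entrywise.

The conditional law of $\kappa(H_\pi)$ given all the pairs depends only on the histogram of $\kappa(H_{1:n})$. Hence $I(R_{1:n};\kappa(H_\pi))=O(\log n)$. Since $H_\pi$ is independent of $\pi$,
$$I\big(R_{1:n};H_\pi\mid\kappa(H_\pi)\big)\le I\big(R_{1:n},\pi;H_\pi\mid\kappa(H_\pi)\big)=I\big(R_{1:n};H_\pi\mid\kappa(H_\pi),\pi\big)\le n\theta .$$
Add the two bounds, and let $n\to\infty$ and then $\theta\to0$. ∎

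### A.2 Proof of Theorem 1

The map $[\cdot]_+$ is nonexpansive, preserves the block structure and fixes $PA_k$. Since $h_k^2\le h^{3/2}\eta_k$, Lemma 2 gives
$$\mathcal D(p)\le\mathcal D_P^*+\tfrac12\mathcal E+\tfrac14h^{3/2}\sum_{k<K}\eta_k\mathbb E|\hat A_k-PA_k|^2. \tag{8}$$

Fix $i,j$ in the same block. Put $a_k=A_k^{ij}$ and $g_k=\sqrt{\pi/2}\,u_k^i\operatorname{sign}(\hat\xi_k^j)$. By Eq. (5), $\hat A^{ij}$ is the moving average of $a_k+\nu_k+\beta_k+\rho_k$, where
$$\nu_k=g_k-\mathbb E[g_k\mid\mathcal F_k],\qquad\beta_k=\mathbb E[g_k\mid\mathcal F_k]-a_k,\qquad|\rho_k|\le\sqrt{\frac{\pi}{2h_k}}\,|\Delta e_k^i| .$$
Thus
$$\hat A_k^{ij}-a_k=(\bar a_k-a_k)+\bar\nu_k+\bar\beta_k+\bar\rho_k .$$
We bound $\sum_{k<K}\eta_k\mathbb E(\cdot)^2$ for each of the four terms.

*Lag.* By Lemma 4, the first term contributes at most $CL$.

*Noise.* The $\nu_k$ are martingale differences, and $\eta_k^2\le h_k$. By Lemmas 3 and 4, the second term contributes at most $\frac\pi2\sum_kh_k\mathbb E(u_k^i)^2\le CL$.

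*Bias.* For a standard normal $Z$, let
$$\psi(x)=\sqrt{\pi/2}\;\mathbb E\operatorname{sign}(x+Z)=\int_0^xe^{-s^2/2}ds .$$
Since $\hat\xi_k$ is $\mathcal F_{k+1}$-measurable, we can replace $u_k$ by $U_k/\sqrt{h_k}$ in $\mathbb E[g_k\mid\mathcal F_k]$. Integrating out $Z_k$ and using $\mathbb E[U_k\mid\mathcal F_k]=0$, we get
$$\mathbb E[g_k\mid\mathcal F_k]=h_k^{-1/2}\,\mathbb E\Big[U_k^i\Big(\psi\big(\sqrt{h_k}(U_k^j-e_k^j)\big)-\psi\big(-\sqrt{h_k}\,e_k^j\big)\Big)\ \Big|\ \mathcal F_k\Big].$$
Now $|1-\psi'(x)|\le|x|^{1/2}$. The mean value theorem, Jensen's inequality and Lemma 1 give
$$\mathbb E\beta_k^2\le\sqrt h\;\mathbb E\big[(U_k^iU_k^j)^2(|U_k^j|+|e_k^j|)\big]\le C\sqrt h\,\big(1+\mathbb E(e_k^j)^2\big).$$
By Lemma 3, the third term contributes at most $CL+C\sum_kh_k\mathbb E(e_k^j)^2$.

*Model error.* By Lemma 3, the fourth term contributes at most $\frac\pi2h^{-1/2}\sum_{k\le K-2}\mathbb E(\Delta e_k^i)^2$.

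Each row and column has at most $b$ retained entries. The sum in Eq. (8) is therefore at most $Cb(dL+\mathcal E+h^{-3/2}\mathcal E_\Delta)$, which proves the first bound. The second follows from $h\le2L/K$ and $\mathcal E_\Delta\le4\mathcal E$. ∎

### A.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1(a).* The best product transition is the product of the true marginals. Hence $\mathcal D^*_{\rm diag}-\mathcal D^*_{\rm prod}$ is the sum, over $k$ and $i$, of the expected KL divergence from the conditional law of $\xi_k^i$ to its moment-matched Gaussian.

Condition on $\mathcal F_k$, and write $U=U_k^i$ and $a=A_k^{ii}$. By (F1), this divergence is
$$\frac12\int_0^{h_k}\Big(\frac a{1+sa}-\operatorname{mmse}(s)\Big)ds .$$
We have $a/(1+sa)\le a-sa^2+s^2a^3$. Since $\mathbb EM_3^2\le64\,\mathbb EU^6$, (F2) gives $\operatorname{mmse}(s)\ge a-sa^2-32s^2\mathbb EU^6$. The divergence is thus at most $6h_k^3\mathbb EU^6$. Take expectations, apply Lemma 1, and sum.

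*Corollary 1(b).* Let $P$ be the diagonal projection. Lemma 2(a), applied to the class of all matrices, gives
$$\mathcal D^*_{\rm diag}\ge\sum_k\mathbb E\,\Phi(I+hA_k,I+hPA_k).$$
As $h\to0$, we have $h^{-2}\Phi(I+hA,I+hA')\to\frac14|A-A'|^2$ locally uniformly. The process $A_t$ is continuous, so Fatou's lemma yields
$$\liminf h^{-1}\mathcal D^*_{\rm diag}\ge\frac14\int\mathbb E|A_t-PA_t|^2\,\frac{dt}t .$$
Let $q_t$ be the density of $Y_t$, so that $A_t=I+t\nabla^2\log q_t(Y_t)$. If the integral vanishes, some $q_t$ is a product density. Comparing characteristic functions shows that $q$ is then a product measure.

Otherwise, $\mathcal D^*_{\rm diag}$ is at least of order $1/K$, and the ratio bound follows from Theorem 1 and part (a). The same argument gives
$$\liminf h^{-1}(\mathcal D^*_{\rm const}-\mathcal D^*_{\rm diag})\ge\frac14\int\mathbb E\Big|PA_t-\frac{\mathbb E\operatorname{tr}A_t}dI\Big|^2\frac{dt}t,$$
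which proves the last claim. ∎

*Proposition 1.* With $N_k$ as in Lemma 1, let $\epsilon_k=\mathbb E[N_k\mid\mathcal F_k]=\hat\epsilon_k+e_k$. Then
$$a_k:=\operatorname{tr}A_k/d=\mathbb E\big[|N_k|^2/d\mid\mathcal F_k\big]-|\epsilon_k|^2/d\ \ge0 .$$
The conditional expectation has mean $1$ and variance at most $2/d$. The map $x\mapsto(1-|x|^2/d)_+$ is $2/\sqrt d$-Lipschitz. Hence
$$\mathbb E\big((1-|\hat\epsilon_k|^2/d)_+-a_k\big)^2\le(4+8\,\mathbb E|e_k|^2)/d .$$
By Lemma 2, the excess at step $k$ is at most $\frac12h_k\mathbb E|e_k|^2+h_k^2(1+2\mathbb E|e_k|^2)$. Sum over $k$. ∎

### A.4 Proof of Theorem 2

Let $d=3n$, and take $n$ independent copies of the triple in Lemma 6. For a permutation $\pi$, list the $n$ first coordinates in their original order, followed by the $n$ remaining pairs in the order $\pi$. Call the resulting law $q_\pi$.

The model rounds each coordinate of the exact posterior mean to a multiple of $\gamma$, so it takes finitely many values. We draw $\pi$ uniformly and bound the average excess KL.

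Fix $k$ with $K/2\le k<K$. Let $O_i$ collect everything the rule has seen in the first coordinate of copy $i$, including the calibration data. Let $H_i$ collect the same information for its other two coordinates. Apart from independent randomness, the information of the rule is
$$\mathcal G=\sigma(O_{1:n},H_\pi).$$
Let $v_i\in[0,1]$ be the true posterior variance of the first coordinate of copy $i$ at time $t_k$. Let $T_i\in[0,1]$ be a finite-valued rounding of $v_i$ with error at most $\theta$.

The posterior factorizes over the copies, so the triples $(O_i,T_i,H_i)$ are i.i.d. and independent of $\pi$. Moreover, $I((O_1,T_1);H_1)<\infty$. Indeed, the noisy paths on the two sides are independent given the finite-valued clean data, and every other component is finite-valued.

The $T_i$ are conditionally independent given $O_{1:n}$. Thus Lemma 7, with $R_i=(O_i,T_i)$, gives
$$\sum_iI(T_i;\mathcal G\mid O_i)=\sum_iI(T_i;H_\pi\mid O_{1:n})\le I(T_{1:n};H_\pi\mid O_{1:n})=o(n).$$
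By Pinsker's inequality,
$$\mathbb E\operatorname{Var}(T_i\mid O_i)-\mathbb E\operatorname{Var}(T_i\mid\mathcal G)=\mathbb E\big(\mathbb E[T_i\mid\mathcal G]-\mathbb E[T_i\mid O_i]\big)^2\le\tfrac12I(T_i;\mathcal G\mid O_i).$$
Replacing $T_i$ by $v_i$ changes each expected conditional variance by at most $2\theta$.

Finally, $O_i$ is a function of the observations in Lemma 6 and of independent calibration data. Hence $\mathbb E\operatorname{Var}(v_i\mid O_i)\ge cK^{-1/2}$. Choose $\theta$ small and then $n$ large. For all the finitely many $k$ under consideration, we obtain
$$\sum_i\mathbb E\operatorname{Var}(v_i\mid\mathcal G)\ge\tfrac c2\,nK^{-1/2}.$$
This choice of $n$ does not depend on the rule.

The optimal diagonal matrix satisfies $I\preceq S_k^*\preceq2I$, and its first $n$ entries are $1+v_i/K$. By Lemma 2(a) and (c), the expected excess at step $k$ is at least $c\,nK^{-5/2}/32$. There are at least $K/4$ such steps, and all other steps have nonnegative excess. The claimed bound thus holds on average over $\pi$, and therefore for some $\pi$. ∎

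### A.5 Proof of Theorem 3

**The optimal KL.** Condition on $\mathcal F_k$. By (F1), the optimal full-covariance KL at step $k$ is
$$\frac12\int_0^h\big(\operatorname{lmmse}(s)-\operatorname{mmse}(s)\big)ds .$$
Here $\operatorname{lmmse}(s)=\operatorname{tr}(A_k(I+sA_k)^{-1})$ is the error of the best linear estimator of $U_k$.

Let $u_{k,s}$ and $\xi_{k,s}$ belong to the shorter step from $t_k$ to $(1+s)t_k$. The posterior mean of $U_k$ after this step is $\sqrt s\,u_{k,s}$. Comparing it with the linear estimator $\sqrt sA_k\xi_{k,s}$ shows that the expected integrand is at most $s\,\mathbb E|u_{k,s}-A_k\xi_{k,s}|^2$. For each $s$, apply Lemma 5 to the refined trajectory. This gives
$$\mathcal D^*_{\rm full}\le Cd^3Lh^2. \tag{9}$$

**The error recursion.** Let $A_k'=\operatorname{Proj}_{\mathcal C}A_k$. Then $|A_k-A_k'|\le\sqrt h\,|A_k|^2/d$, so Lemma 1 gives
$$\|A_k-A_k'\|_4\le Cd\sqrt h. \tag{10}$$
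Put
$$R_k=\hat A_k-A_k',\qquad r_k=\hat u_k-A_k'\hat\xi_k,\qquad \Pi_k=\frac{\hat\xi_k\hat\xi_k^\top}{d+|\hat\xi_k|^2}.$$
Since the projection is nonexpansive, Eq. (4) implies, for $k\le K-2$,
$$|R_{k+1}|\le|R_k(I-\Pi_k)|+f_k,\qquad f_k=|r_k|/\sqrt d+|A_{k+1}-A_k| .$$
By Eq. (5),
$$r_k=(u_k-A_k\xi_k)+(A_k-A_k')\xi_k+\Delta e_k/\sqrt h+\sqrt h\,A_k'e_k .$$
Use Lemmas 4 and 5, Eq. (10), and the bounds $\|\xi_k\|_4\le C\sqrt d$ and $\sqrt h\,|A_k'|\le d$. They yield
$$\sum_k\mathbb Ef_k^2\le C\Big(d^2L+\frac{\mathcal E_\Delta}{dh^2}+\frac{d\,\mathcal E}h\Big). \tag{11}$$

**Contraction.** Let $G_k\in\mathcal F_k$ be the event that $h(\operatorname{tr}A_k+|e_k|^2)\le d/2$. On $G_k$, the vector $z=\sqrt h(U_k-e_k)$ satisfies $|z|\le\sqrt d$ with conditional probability at least $1/2$.

Fix a unit vector $v$. Given $z$, each of the events $|v^\top(z+Z_k)|\ge1/4$ and $|Z_k|\le2\sqrt d$ has probability at least $3/4$. Therefore
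$$\mathbb E[\Pi_k\mid\mathcal F_k]\succeq\lambda I\quad\text{on }G_k,\qquad\lambda=1/(640d).$$
Write $x_k=\mathbb E|R_k|^2$. Since $(I-\Pi_k)^2\preceq I-\Pi_k$ and $|R_k|^2\le4d^2/h$,
$$\mathbb E|R_k(I-\Pi_k)|^2\le(1-\lambda)x_k+\frac{4\lambda d^2}h\,\mathbb P(G_k^c).$$
Young's inequality now gives
$$x_{k+1}\le\Big(1-\frac\lambda2\Big)x_k+\frac{8\lambda d^2}h\,\mathbb P(G_k^c)+\frac3\lambda\,\mathbb Ef_k^2 .$$
By Markov's inequality and Lemma 1, $\mathbb P(G_k^c)\le Ch^2+4h\,\mathbb E|e_k|^2/d$ and $x_0\le Cd^2$. Summing and using Eq. (11), we obtain
$$\sum_{k<K}x_k\le C\big(d^4L+d\,\mathcal E_\Delta/h^2+d^3\mathcal E/h\big).$$
Finally, Lemma 2 gives
$$\mathcal D(p)\le\mathcal D^*_{\rm full}+\tfrac12\mathcal E+\tfrac12h^2\sum_{k<K}\big(x_k+\mathbb E|A_k-A_k'|^2\big).$$
Eqs. (9) and (10) complete the proof. ∎

### A.6 Proof of Proposition 2

Let $\Pi$ be a uniformly random orthogonal projection of rank $d/2$, and let $q=\mathcal N(0,\Pi)$. The true transitions are Gaussian, so $\mathcal D^*_{\rm full}=0$. They have
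$$m_k=\frac{\Pi Y_k}{1+t_k},\qquad S_k^*=I+\frac{\Pi}{K(1+t_k)} .$$
Let $\mathcal G$ be the information of the rule at step $k$, and let $F$ be the span of all vectors it has seen. This subspace is invariant under $\Pi$, and $\dim F\le2(M+1)(K+2)\le d/4$.

The joint law of $\Pi$ and the observed vectors is invariant under orthogonal maps. The law of $\Pi$ given $\mathcal G$ is therefore invariant under those that fix $F$ pointwise. Consequently, $\mathbb E[\Pi\mid\mathcal G]$ acts as a scalar on $F^\perp$.

On $F^\perp$, the projection $\Pi$ has at least $d/4$ eigenvalues equal to $0$ and at least $d/4$ equal to $1$. Hence $|\Pi-\mathbb E[\Pi\mid\mathcal G]|^2\ge d/8$. By Lemma 2, each of the $K$ steps costs at least $cd/K^2$ on average over $\Pi$. Some $\Pi$ therefore has total cost at least $cd/K$. ∎
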